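# Minimax deficiencies of high dimensional Gaussian tests via a short direct proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimax relative and absolute deficiencies compare the signal strength that a test needs for a prescribed power with the least strength that any test needs. Qiu, Chen and Qiu obtained the minimax strength and tabulated both deficiencies for the $L_2$, $L_\infty$ and higher criticism (HC) tests and three of their combinations. This paper gives a short proof of both results. The setting is theirs: independent Gaussian observations, a fixed level and power, and a fixed sparsity index in $(0,1)$ other than $1/2$ and $3/4$. The HC test is taken to reject when its index set is empty. The minimax strength follows from one characteristic function under the null hypothesis and the dual form of the Neyman–Pearson lemma. The table follows from the central limit theorem, a Gaussian tail expansion and Chebyshev's inequality. The argument also lowers the coefficients of $\log\log p$ in the table, and a separate argument shows that the new coefficients are exact.

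**Keywords:** Higher criticism, least strength function, minimax testing, Neyman–Pearson duality, sparse signals.

## 1 Introduction

Deciding whether a high dimensional mean vector vanishes is a basic testing problem, and the best statistic depends on how many coordinates carry a signal. Sums of squares suit dense signals (Chen and Qin, 2010), maxima suit very sparse ones (Cai et al., 2014), and higher criticism covers the range in between (Donoho and Jin, 2004). As the sparsity is rarely known, these statistics are often combined (Ingster et al., 2010; Fan et al., 2015).

The detection boundary records only the leading order of the detectable signal strength, so it ties tests whose powers differ. Qiu, Chen and Qiu (n.d.), henceforth QCQ, broke these ties with the minimax relative deficiency (MRD) and the minimax absolute deficiency (MAD). Their Theorem 1 expands the minimax strength, and their Theorem 2 gives the deficiencies of six tests. The proofs are placed in a supplement, which includes regularity conditions for worst-case power, a minimax likelihood ratio test and six propositions on least strength functions. That supplement was not available to us, so this description rests on their main text.

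Behaviour on the detection boundary has a longer history. Ingster (1997) found the Gaussian and infinitely divisible limits of the likelihood ratio for sparse mixtures, and Ingster and Suslina (2002) studied the minimax problem. Cai et al. (2011) extended the limits to heteroscedastic mixtures. Ditzhaus and Janssen (2018) developed a general theory from the convergence criteria for triangular arrays, identifying the limits under both hypotheses, and showed that HC has trivial power on the boundary. The limit laws used below are Ingster's, and we rederive them.

In this paper, we prove both theorems of QCQ, for independent Gaussian data and sparsity $\beta\notin\{1/2,3/4\}$ as in their statements. One convention for the HC statistic has to be made explicit, as explained in Section 3. Three observations keep the proof short.

1. The best power is a minimum of expectations of bounded continuous functions of the likelihood ratio, all taken under the null. Hence no limit under the alternative, no contiguity argument and no continuity of the limit distribution is needed.
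2. For highly sparse signals, the likelihood ratio of one coordinate is, up to a negligible error, an exponential of $|Z_j|$. A single change of variable then gives the non-Gaussian limit.
3. Apart from the $L_2$ test, the table needs no limiting power function. One exceedance count per regime suffices, and a combined test inherits the bounds of its components without any joint distribution theory.

Several tools are borrowed. Comparison with a product prior is Ingster's device (see Ingster and Suslina, 2003). The dual form of the Neyman–Pearson lemma is classical (see Torgersen, 1991). The threshold $2h$ for moderately sparse signals comes from Donoho and Jin (2004). Beyond textbook probability, we quote only the null distribution of HC (Jaeschke, 1979), which defines the critical values.

Sections 2 and 3 describe the hypotheses and the tests. Section 4 defines the deficiencies and states the minimax strength. Section 5 compares the tests, and Section 6 is a discussion. All proofs are in the supplementary material that follows the references. Sections S1–S3 prove the two theorems, and Section S4 proves the additional sharpness result.

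## 2 Gaussian sequence hypotheses

We observe independent $Z_j=\mu_j+\xi_j$, $1\le j\le p$, with $\xi_j\sim N(0,1)$. For $\beta\in(0,1)$, let $k=\lceil p^{1-\beta}\rceil$. We test $H_0:\mu=0$ against $\mu\in\mathcal U(h)$, where

$$\mathcal U(h)=\{\mu:\ \text{at least }k\text{ coordinates are nonzero, and each nonzero one has }|\mu_j|\ge h\}.$$

The ranges $\beta\in(0,1/2)$, $(1/2,3/4)$ and $(3/4,1)$ are called dense, moderately sparse and highly sparse.

The canonical model of QCQ also has independent coordinates whose means are zero or are nuisance parameters. These change nothing. Given any test, set the nuisance parameters to zero and average over the extra coordinates. The result is a randomized test based on $Z_1,\dots,Z_p$, with no larger size and no smaller worst-case power. All tests constructed below use only $Z_1,\dots,Z_p$.

Throughout, $0<\alpha<\delta<1$, $M>0$ and $\beta$ are fixed, and $p\to\infty$. We write $\ell_1=\log p$, $\ell_2=\log\ell_1$, $\ell_3=\log\ell_2$ and

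$$c_2=\sqrt{1-\beta},\qquad c_1=1-c_2,\qquad c_0=c_1/c_2 .$$

The standard normal density and upper tail are $\phi$ and $\bar\Phi=1-\Phi$. Quantiles are defined by $\bar\Phi(z_\alpha)=\alpha$ and $\exp(-e^{-g_\alpha})=1-\alpha$.

## 3 Basic and power enhancement tests

Let $p_j=2\bar\Phi(|Z_j|)$ and $a=\ell_1/p$, and put

$$N(t)=\#\{j:p_j\le t\},\qquad W(t)=\frac{N(t)-pt}{\sqrt{pt(1-t)}},\qquad \mathrm{HC}^*=\max_{j:\,a\le p_j\le1/2}W(p_j).$$

We set $\mathrm{HC}^*=+\infty$ if no $p_j$ lies in $[a,1/2]$, an event of exponentially small null probability. QCQ leave this case unspecified, but their HC rows need a convention of this kind. The class $\mathcal U(h)$ contains vectors whose coordinates are all arbitrarily large, so a test that accepts on this event has worst-case power zero for every $h$.

With $T_2=(2p)^{-1/2}\sum_j(Z_j^2-1)$, the $L_2$, $L_\infty$ and HC tests reject when, respectively,

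$$T_2>z_\alpha,\qquad \max_jZ_j^2>2\ell_1-\ell_2-\log\pi+2g_\alpha,\qquad \mathrm{HC}^*>(2\ell_2+\ell_3-\log4\pi+2g_\alpha)^{1/2}.$$

The enhancement components are

$$T_\infty=\sqrt p\,\mathbb 1\{\max_jZ_j^2>2\ell_1+(2M-1)\ell_2\},\qquad T_{\rm HC}=\sqrt p\,\mathbb 1\big[\mathrm{HC}^*>\{2(M+1)\ell_2+\ell_3\}^{1/2}\big].$$

The $(L_2,L_\infty)$, $(L_2,\mathrm{HC})$ and $(L_2,L_\infty,\mathrm{HC})$ tests reject when $T_2+T_\infty$, $T_2+T_{\rm HC}$ and $T_2+(T_\infty+T_{\rm HC})/2$, respectively, exceed $z_\alpha$.

Let $W_0$ be the process $W$ computed from $p$ independent uniform variables, and let $V=\sup_{1/p\le t\le1/2}W_0(t)_+$. The theorem of Jaeschke (1979), in the form recorded by Qiu (2025, equation (2)), gives after squaring

$$\mathbb P(V^2-2\ell_2-\ell_3\le x)\to\exp\{-e^{-x/2}/\sqrt{4\pi}\},\qquad x\in\mathbb R.\tag{1}$$

By Mills' ratio, $\mathbb P_0(|Z_1|>b)$ is asymptotic to $e^{-g_\alpha}/p$ at the $L_\infty$ threshold $b$, and is of order $\ell_1^{-M}/p$ at the $T_\infty$ threshold. Together with (1) and the central limit theorem, this shows that $T_\infty=T_{\rm HC}=0$ with null probability tending to one, and that all six tests have limiting size at most $\alpha$.

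## 4 Minimax strength and deficiency

### 4.1 Deficiency measures

The worst-case power of a test $\psi$ is $\Pi(\psi,h)=\inf_{\mu\in\mathcal U(h)}\mathbb E_\mu\psi$. Let $\Psi_\alpha$ be the set of level-$\alpha$ tests. Following QCQ, the least strength and the minimax strength are

$$\mathcal H(\psi)=\inf\{h>0:\Pi(\psi,h)\ge\delta\},\qquad \mathcal H_*=\inf_{\psi\in\Psi_\alpha}\mathcal H(\psi),$$

and the deficiencies are $\mathrm{MRD}=\mathcal H^2(\psi)/\mathcal H_*^2$ and $\mathrm{MAD}=\mathcal H^2(\psi)-\mathcal H_*^2$. Since $\Pi(\psi,h)$ is nondecreasing in $h$,

$$\Pi(\psi,h)\ge\delta\ \Rightarrow\ \mathcal H(\psi)\le h,\qquad \Pi(\psi,h)<\delta\ \Rightarrow\ \mathcal H(\psi)\ge h.\tag{2}$$

### 4.2 Minimax strength

**Theorem 1** (QCQ, Theorem 1). *In the model of Section 2,*

$$\mathcal H_*^2=\begin{cases}\sqrt2\,\{z_\alpha-z_\delta+o(1)\}\,p^{\beta-1/2},&0<\beta<1/2,\\[2pt] (2\beta-1)\ell_1+\log2+2\log\{z_\alpha-z_\delta+o(1)\},&1/2<\beta<3/4,\\[2pt] 2c_1^2\ell_1+(c_1^2/c_2)(\ell_2+\log\pi)+c_{\alpha,\beta}(\delta)+o(1),&3/4<\beta<1,\end{cases}$$

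*where $c_{\alpha,\beta}$ is a strictly increasing bijection from $(\alpha,1)$ to $\mathbb R$ that depends only on $\alpha$ and $\beta$.*

The proof identifies $c_{\alpha,\beta}$ as $2c_0c_1\log B^{-1}$, where $B$ is the limiting power function defined in Section S2.

## 5 Deficiency comparison

Define

$$\kappa_{\rm HC}=c_0(2c_1-1),\qquad \kappa_\infty=2Mc_1,\qquad \tau_M=1-(2M+2)^{-2}.$$

Then $\kappa_\infty\le\kappa_{\rm HC}$ if and only if $\beta\ge\tau_M$.

**Theorem 2** (QCQ, Theorem 2, with smaller constants). *In the model of Section 2, with $\beta\notin\{1/2,3/4\}$, the six tests of Section 3 have the deficiencies in Table 1.*

**Table 1.** Each cell gives the MRD, followed by the MAD.

| Test | $0<\beta<1/2$ | $1/2<\beta<3/4$ | $3/4<\beta<1$ |
|---|---|---|---|
| $L_2$ | $\to1$; $\to0$ | $O(p^{\beta-1/2}/\ell_1)$; $O(p^{\beta-1/2})$ | $O(p^{\beta-1/2}/\ell_1)$; $O(p^{\beta-1/2})$ |
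| $L_\infty$ | $O(p^{1/2-\beta}\ell_1)$; $O(\ell_1)$ | $O(1)$; $O(\ell_1)$ | $\to1$; $O(1)$ |
| HC | $O(\sqrt{\ell_2})$; $\to0$ | $\to1$; $O(\ell_2)$ | $\to1$; $\le\kappa_{\rm HC}\ell_2+O(\ell_3)$ |
| $(L_2,L_\infty)$ | $\to1$; $\to0$ | $O(1)$; $O(\ell_1)$ | $\to1$; $\le\kappa_\infty\ell_2+O(1)$ |
| $(L_2,\mathrm{HC})$ | $\to1$; $\to0$ | $\to1$; $O(\ell_2)$ | $\to1$; $\le\kappa_{\rm HC}\ell_2+O(\ell_3)$ |
| $(L_2,L_\infty,\mathrm{HC})$ | $\to1$; $\to0$ | $\to1$; $O(\ell_2)$ | $\to1$; $\le\kappa_{\rm HC}\ell_2+O(\ell_3)$ if $\beta<\tau_M$, and $\le\kappa_\infty\ell_2+O(1)$ if $\beta\ge\tau_M$ |

The table of QCQ has $c_0(3c_1-1)$ in place of $\kappa_{\rm HC}$ and $c_0(c_1+2Mc_2)$ in place of $\kappa_\infty$, and is otherwise the same. Each of their coefficients exceeds ours by $c_0c_1>0$, so Theorem 2 implies their statement.

A ranking of tests also requires lower bounds, which the next result supplies.

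**Proposition 1.** *Under the assumptions of Theorem 2, the following hold in Table 1.*

*(i) Every entry $O(x_p)$ with $x_p\to\infty$ is of exact order $x_p$.*

*(ii) The two MRD entries $O(1)$ converge to $c_1^2/(\beta-1/2)>1$.*

*(iii) The three MAD entries $O(\ell_2)$ equal $\ell_2/2+O(\ell_3)$.*

*(iv) Every entry marked $\le$ is an equality up to $O(\ell_3)$.*

Thus the $L_2$, HC and $L_\infty$ tests are strictly the best of the three basic tests in the dense, moderately sparse and highly sparse regimes, respectively. For $\beta>\tau_M$, the $(L_2,L_\infty,\mathrm{HC})$ test has a strictly smaller MAD than the $(L_2,\mathrm{HC})$ test for large $p$.

## 6 Discussion

In the highly sparse regime, the constants in Table 1 all come from one formula, (S5) below. It expresses the squared signal strength through the expected numbers of noise and signal coordinates beyond a threshold. The maximum needs a bounded number of signal exceedances. HC works at a threshold with about $\log p$ noise exceedances, so it needs about $(\log p\,\log\log p)^{1/2}$ signal exceedances. This gap produces $\kappa_{\rm HC}$.

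Like the two theorems of QCQ, our results exclude $\beta=1/2$ and $\beta=3/4$. We do not treat their non-Gaussian extension (their Theorem 3), which rests on additional assumptions.

## References

Cai, T. T., Jeng, X. J., and Jin, J. (2011). Optimal detection of heterogeneous and heteroscedastic mixtures. *J. R. Stat. Soc. Ser. B*, 73(5):629–662.

Cai, T. T., Liu, W., and Xia, Y. (2014). Two-sample test of high dimensional means under dependence. *J. R. Stat. Soc. Ser. B*, 76(2):349–372.

Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Statist.*, 38(2):808–835.

Ditzhaus, M. and Janssen, A. (2018). Detectability of nonparametric signals: higher criticism versus likelihood ratio. *Electron. J. Stat.*, 12. arXiv:1709.07264.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.*, 32(3):962–994.

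Fan, J., Liao, Y., and Yao, J. (2015). Power enhancement in high-dimensional cross-sectional tests. *Econometrica*, 83(4):1497–1541.

Ingster, Y. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.*, 6(1):47–69.

Ingster, Y. I. and Suslina, I. A. (2002). On detection of a signal of known shape in multi-channel system. *Zap. Nauchn. Sem. POMI*, 294:88–112. English version: *J. Math. Sci.*, 127(1):1723–1736, 2005.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, NY.

Ingster, Y. I., Tsybakov, A. B., and Verzelen, N. (2010). Detection boundary in sparse regression. *Electron. J. Stat.*, 4:1476–1526.

Jaeschke, D. (1979). The asymptotic distribution of the supremum of the standardized empirical distribution function on subintervals. *Ann. Statist.*, 7(1):108–115.

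Qiu, J. (2025). Asymptotics of higher criticism via Gaussian approximation. arXiv:2511.06789.

Qiu, J., Chen, S. X., and Qiu, Y. (n.d.). Optimally adaptive test for high dimensional hypotheses via minimax deficiency. Manuscript.

Torgersen, E. (1991). *Comparison of Statistical Experiments*. Cambridge University Press.

# Supplementary material

Inequalities are asserted for large $p$, and $C$ denotes a constant that may change from line to line. The variable $\xi$ is standard normal.

## S1 Reduction to product mixtures

Let $Q_\varepsilon$ be the law of $Z$ when the $\mu_j$ are independent and equal $h,-h,0$ with probabilities $\varepsilon/2,\varepsilon/2,1-\varepsilon$. Its likelihood ratio with respect to $\mathbb P_0$ is

$$\Lambda_p=\prod_{j=1}^p\big[1+\varepsilon\{r_h(Z_j)-1\}\big],\qquad r_h(z)=e^{-h^2/2}\cosh(hz).$$

Put $\varepsilon_\pm=(k\pm k^{2/3})/p$, so that $\varepsilon_\pm\sim p^{-\beta}$, and write $Q_\pm=Q_{\varepsilon_\pm}$. Call a test *monotone* if it is a symmetric, coordinatewise nondecreasing function of $(|Z_1|,\dots,|Z_p|)$.

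**Lemma S1.** *Every test satisfies $\Pi(\psi,h)\le\mathbb E_{Q_+}\psi+2k^{-1/3}$. A monotone test has its worst-case power at the vector $\mu^\circ$ with $k$ entries $h$ and all others zero, and satisfies $\Pi(\psi,h)\ge\mathbb E_{Q_-}\psi-2k^{-1/3}$.*

*Proof.* The number $K$ of nonzero means is binomial, with mean $k\pm k^{2/3}$ and variance at most $2k$. By Chebyshev's inequality, $Q_+(K<k)$ and $Q_-(K>k)$ are at most $2k^{-1/3}$. On $\{K\ge k\}$ we have $\mu\in\mathcal U(h)$, which gives the first claim.

Since $|Z_j|$ is stochastically increasing in $|\mu_j|$, the power of a monotone test is symmetric and nondecreasing in the $|\mu_j|$. It is therefore at least $\mathbb E_{\mu^\circ}\psi$ on $\mathcal U(h)$, and at most $\mathbb E_{\mu^\circ}\psi$ on $\{K\le k\}$. ∎

## S2 Proof of Theorem 1

For $u>0$, define $h_p(u)>0$ by

$$h_p^2(u)=\begin{cases}\sqrt2\,u\,p^{\beta-1/2},&0<\beta<1/2,\\ (2\beta-1)\ell_1+\log2+2\log u,&1/2<\beta<3/4,\\ 2c_1^2\ell_1+c_0c_1(\ell_2+\log\pi+2\log u),&3/4<\beta<1.\end{cases}$$

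For real $s$, let $f_s(y)=(1+y)^{is}-1-isy$. For $\beta>3/4$, let $\gamma=1/c_1\in(1,2)$ and $\nu(dy)=\gamma2^{-\gamma}y^{-1-\gamma}\,dy$ on $(0,\infty)$.

### S2.1 The null limit of the likelihood ratio

**Lemma S2.** *Let $h=h_p(u)$ and $\varepsilon\sim p^{-\beta}$. Under $\mathbb P_0$, $\Lambda_p$ converges in distribution to a variable $\Lambda(u)\in(0,\infty)$. For $\beta<3/4$, $\log\Lambda(u)\sim N(-u^2/2,u^2)$. For $\beta>3/4$, $\mathbb E\Lambda(u)^{is}=\exp(u\int f_s\,d\nu)$.*

*Proof.* The variable $Y=\varepsilon\{r_h(\xi)-1\}\ge-\varepsilon$ has mean zero, so $\mathbb E_0\Lambda_p^{is}=\{1+\mathbb Ef_s(Y)\}^p$. By Lévy's continuity theorem, it suffices to find the limit of $p\,\mathbb Ef_s(Y)$. For $y\ge-1/2$ and $2\le q\le3$, Taylor's formula gives

$$|f_s'(y)|\le C\min(1,|y|),\quad |f_s(y)|\le C\min(|y|,y^2),\quad |f_s(y)+\tfrac12(s^2+is)y^2|\le C|y|^q,\tag{S1}$$

with $C$ locally bounded in $s$.

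*Dense and moderately sparse signals.* Here $p\,\mathbb EY^2=p\varepsilon^2\{\cosh(h^2)-1\}\to u^2$. By (S1), the limit of $p\,\mathbb Ef_s(Y)$ is $-(s^2+is)u^2/2$, provided that $p\,\mathbb E|Y|^q\to0$ for some $q\in(2,3]$.

For $h\le1$ we have $|r_h(z)-1|\le h^2(1+z^2)e^{|z|}$, and hence

$$\|r_h(\xi)-1\|_3\le Ch^2.\tag{S2}$$

For $\beta<1/2$, this gives $p\,\mathbb E|Y|^3=O(p^{-1/2})$. For $1/2<\beta<3/4$, Minkowski's inequality gives $\|r_h(\xi)\|_q\le e^{(q-1)h^2/2}$, so

$$p\,\mathbb E|Y|^q=O\big(p^{1-q\beta+q(q-1)(\beta-1/2)}\big)=O\big(p^{(q-2)\{q\beta-(q+1)/2\}}\big).$$

The exponent is negative for $q$ slightly above $2$.

*Highly sparse signals.* Put $A=\log(2/\varepsilon)$, $\theta=h/2+A/h$ and

$$X=e^{h(|\xi|-\theta)}=\tfrac{\varepsilon}{2}\,e^{h|\xi|-h^2/2}.$$

Then $0\le\varepsilon r_h(\xi)-X\le\varepsilon$, so $|Y-X|\le\varepsilon$ and $\mathbb EX\le\varepsilon$. By (S1),

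$$p\,\mathbb E|f_s(Y)-f_s(X)|\le Cp\,\varepsilon\,\mathbb E(X+\varepsilon)\le Cp\varepsilon^2\to0.$$

The substitution $|\xi|=\theta+(\log y)/h$ gives

$$p\,\mathbb Ef_s(X)=\frac{2p\phi(\theta)}{h}\int_{e^{-h\theta}}^\infty f_s(y)\,y^{-1-\theta/h}\,e^{-(\log y)^2/(2h^2)}\,dy.\tag{S3}$$

We linearize $\theta^2/2=h^2/8+A/2+A^2/(2h^2)$, as a function of $(h^2,A)$, at the point $(2c_1^2\ell_1,\beta\ell_1)$. Since $\beta=c_1(2-c_1)$, its value there is $\ell_1$ and its partial derivatives are $-1/(2c_0c_1)$ and $\gamma$. The second derivatives are $O(1/\ell_1)$ nearby, and $A=\beta\ell_1+\log2+o(1)$. Therefore

$$\theta^2/2=\ell_1-\tfrac12(\ell_2+\log\pi+2\log u)+\gamma\log2+o(1).$$

It follows that $\theta/h\to\gamma$ and $2p\phi(\theta)/h\to\gamma2^{-\gamma}u$. Because $1<\gamma<2$ and $|f_s(y)|\le C\min(y,y^2)$, dominated convergence shows that (S3) tends to $u\int f_s\,d\nu$, and that this limit is continuous in $s$. ∎

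### S2.2 The limiting power

For a likelihood ratio $\Lambda$, a test $\psi$ and $c\ge0$, the pointwise inequality $\psi\Lambda\le c\psi+(\Lambda-c)_+$ gives

$$\mathbb E_0(\psi\Lambda)\le c\,\mathbb E_0\psi+1-\mathbb E_0\min(\Lambda,c),\qquad\text{with equality for }\psi=\mathbb 1(\Lambda>c).\tag{S4}$$

For any nonnegative variable $\Lambda$, define

$$\mathcal B(\Lambda)=\min_{0\le c\le1/\alpha}\{\alpha c+1-\mathbb E\min(\Lambda,c)\},\qquad\text{and put}\quad B(u)=\mathcal B(\Lambda(u)).$$

If $\Lambda$ is a likelihood ratio without atoms, the level-$\alpha$ threshold is at most $1/\alpha$ by Markov's inequality. By (S4), $\mathcal B(\Lambda)$ is then the power of the level-$\alpha$ likelihood ratio test.

The functional $\mathcal B$ is continuous under convergence in distribution. Indeed, $\mathbb E\min(\Lambda,c)$ converges for each $c$ and is 1-Lipschitz in $c$, so it converges uniformly on $[0,1/\alpha]$.

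**Lemma S3.** *$B$ is a continuous, strictly increasing bijection from $(0,\infty)$ to $(\alpha,1)$. For $\beta<3/4$, $B(u)=\Phi(u-z_\alpha)$.*

*Proof.* For $\beta<3/4$, $\Lambda(u)$ has the null law of the likelihood ratio of $N(u,1)$ to $N(0,1)$, and the formula follows.

Let $\beta>3/4$, and put $\Lambda(0)=1$. By Fatou's lemma, $\mathbb E\Lambda(u)\le1$. The characteristic function shows that the law of $\Lambda(u)$ is weakly continuous in $u\ge0$. It also shows that $\Lambda(u+v)$ is distributed as $\Lambda(u)\Lambda'$, where $\Lambda'$ is an independent copy of $\Lambda(v)$. In particular, $B$ is continuous and $B(0)=\alpha$.

For $v>0$, $\log\Lambda'$ is unbounded in both directions. To see this, split $\int f_s\,d\nu$ at $\eta>0$. This represents $\log\Lambda'$ in law as $S_\eta+J_\eta-v\int_\eta^\infty y\,d\nu$ with independent terms. Here $J_\eta$ is compound Poisson with jumps $\log(1+y)$, $y>\eta$, and $S_\eta\to0$ in probability as $\eta\to0$. The variable $J_\eta$ is unbounded above and vanishes with positive probability, while $\int_\eta^\infty y\,d\nu\to\infty$ as $\eta\to0$. This proves the claim.

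Thus, for any $x,c>0$, the variable $x\Lambda'$ falls on each side of $c$ with positive probability. Hence $\mathbb E\min(x\Lambda',c)<\min(x,c)$, and conditioning on $\Lambda(u)$ gives

$$\mathbb E\min\{\Lambda(u+v),c\}<\mathbb E\min\{\Lambda(u),c\},\qquad c>0.$$

Since $\Lambda(u+v)>0$, small $c>0$ show that $B(u+v)<1$. The minimum defining $B(u+v)$ is therefore attained at some $c>0$, and using that $c$ gives $B(u)<B(u+v)$.

Finally, $\mathbb E\sqrt{\Lambda(1)}<1$ by the strict form of Jensen's inequality. For integers $n\to\infty$, we get $\mathbb E\min\{\Lambda(n),c\}\le\sqrt c\,\{\mathbb E\sqrt{\Lambda(1)}\}^n\to0$, so $B(n)\to1$. ∎

### S2.3 Completion of the proof

Fix $u>0$ and let $h=h_p(u)$.

Let $\psi_p$ be any tests with limiting size at most $\alpha$. Apply Lemma S1, then (S4) with $\varepsilon=\varepsilon_+$ and the $c$ that attains $B(u)$, and then Lemma S2. This gives $\limsup\Pi(\psi_p,h)\le B(u)$.

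Conversely, take $\varepsilon=\varepsilon_-$. The ratio $\Lambda_p$ is strictly increasing in each $|Z_j|$, so it has no atoms, and the level-$\alpha$ likelihood ratio test is monotone. By Lemmas S1 and S2, its worst-case power is at least $\mathcal B(\Lambda_p)-o(1)\to B(u)$.

Let $u_\delta=B^{-1}(\delta)$. By (2) and Lemma S3, whenever $u<u_\delta<u'$ we have $h_p(u)\le\mathcal H_*\le h_p(u')$ for large $p$. Thus $\mathcal H_*=h_p(u_\delta+o(1))$. For $\beta<3/4$, $u_\delta=z_\alpha-z_\delta$. For $\beta>3/4$, $c_{\alpha,\beta}(\delta)=2c_0c_1\log u_\delta$ is a strictly increasing bijection by Lemma S3. ∎

## S3 Proof of Theorem 2

All six tests have limiting size at most $\alpha$. The first half of Section S2.3 therefore gives $\mathcal H(\psi)\ge h_p(u_\delta-o(1))$, so that $\liminf\mathrm{MRD}\ge1$ and $\liminf\mathrm{MAD}\ge0$. Only upper bounds on $\mathcal H(\psi)$ remain to be proved. Put $w_p=2c_1^2\ell_1+c_0c_1\ell_2$.

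**Lemma S4.** *Let $\beta\in(0,1)$, and let $m_0,m_1$ be positive sequences with logarithms of order $O(\ell_2)$. Define $b$ and $h$ by $p\bar\Phi(b)=m_0$ and $k\bar\Phi(b-h)=m_1$. Then*

$$h^2=w_p+2c_0\log m_1-2c_1\log m_0+O(1).\tag{S5}$$

*Proof.* Suppose that $\bar\Phi(x)\sim mp^{-\sigma^2}$, with $\sigma>0$ fixed and $\log m=O(\ell_2)$. Mills' ratio gives $x^2=2\sigma^2\ell_1-\ell_2-2\log m+O(1)$, and so

$$x=\sigma\sqrt{2\ell_1}-\frac{\ell_2+2\log m+O(1)}{2\sigma\sqrt{2\ell_1}}.$$

Apply this to $b$ with $\sigma=1$, and to $b-h$ with $\sigma=c_2$. Subtract and square, using $1/c_2-1=c_0$. ∎

### S3.1 The $L_2$ test

This test is monotone, so its worst case is $\mu^\circ$. For any $\mu$,

$$T_2=\frac{\sum_j(\xi_j^2-1)}{\sqrt{2p}}+\frac{2\sum_j\mu_j\xi_j}{\sqrt{2p}}+\frac{\|\mu\|^2}{\sqrt{2p}}.\tag{S6}$$

Take $\mu=\mu^\circ$ and $h^2=\sqrt2\,u\,p^{\beta-1/2}$. The first term is asymptotically standard normal, the second has variance tending to zero, and the third tends to $u$. The power tends to $\Phi(u-z_\alpha)$. By (2), for every $\beta$,

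$$\mathcal H^2(L_2)=\sqrt2\,\{z_\alpha-z_\delta+o(1)\}\,p^{\beta-1/2}.\tag{S7}$$

### S3.2 The maximum

In the notation of Lemma S4, every $\mu\in\mathcal U(h)$ satisfies

$$\mathbb P_\mu(\max_j|Z_j|>b)\ge1-(1-m_1/k)^k\ge1-e^{-m_1}.$$

Fix a constant $m_1$ with $1-e^{-m_1}>\delta$. The $L_\infty$ threshold has $m_0\asymp1$, and the $T_\infty$ threshold has $m_0\asymp\ell_1^{-M}$. By (S5), the worst-case probability of exceeding the threshold is at least $1-e^{-m_1}$ at a strength with

$$h^2=w_p+O(1)\ \text{ for the }L_\infty\text{ test},\qquad h^2=w_p+\kappa_\infty\ell_2+O(1)\ \text{ for }T_\infty.\tag{S8}$$

### S3.3 Higher criticism

Let $\lambda=\{(2M+3)\ell_2\}^{1/2}$, which exceeds both HC cut-offs. Let $G_h(t)=\mathbb P(|\xi+h|\ge z_{t/2})$, which increases with $h$ from $G_0(t)=t$. With $b=z_{1/4}$, we have $\partial_hG_h(1/2)=2\phi(b)e^{-h^2/2}\sinh(bh)$. Hence

$$G_h(1/2)-1/2\ge C^{-1}\min(1,h^2).\tag{S9}$$

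**Lemma S5.** *Suppose that $h^2\ge\min(1,p^{\beta-1/2})$, and that $k\{G_h(t)-t\}\ge2\lambda\sqrt{pt}$ for some $t=t_p\in[2a,1/2]$. Then $\inf_{\mu\in\mathcal U(h)}\mathbb P_\mu(\mathrm{HC}^*>\lambda)\to1$.*

*Proof.* For any $t\in[a,1/2]$, put $\Delta=\mathbb E_\mu N(t)-pt$. The variance of $N(t)$ is at most its mean $pt+\Delta$. If $\Delta\ge2\lambda\sqrt{pt}$, Chebyshev's inequality gives

$$\mathbb P_\mu\{W(t)\le\lambda\}\le4(pt+\Delta)/\Delta^2\le\lambda^{-2}+2\lambda^{-1}\to0.\tag{S10}$$

The process $W$ decreases between the jumps of $N$, because for $x\in[0,1]$,

$$\frac{x-t}{\sqrt{t(1-t)}}=x\sqrt{\frac{1-t}{t}}-(1-x)\sqrt{\frac{t}{1-t}}.$$

So $\mathrm{HC}^*\ge W(t)$ whenever $[a,t]$ contains a p-value. With our convention, $\mathrm{HC}^*\ge W(1/2)$ always holds.

Suppose that at least $p/2$ means vanish, and take $t=t_p$. The interval $[a,t]$ contains no p-value with probability at most $(1-a)^{p/2}\to0$. Also $\Delta\ge k\{G_h(t)-t\}$, so (S10) applies.

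Otherwise, take $t=1/2$. By (S9), $\Delta\ge C^{-1}p\min(1,h^2)$, which is of larger order than $\lambda\sqrt p$. So (S10) applies again. ∎

It remains to choose $t$ and $h$. Below, $C_1$ is a sufficiently large constant.

*Dense signals.* Take $t=1/2$ and $h^2=C_1p^{\beta-1/2}\sqrt{\ell_2}$. The hypothesis of Lemma S5 follows from (S9).

*Moderately sparse signals.* Take $h^2=(2\beta-1)\ell_1+\ell_2/2+\ell_3+C_1$ and $t=2\bar\Phi(2h)$. Then $t=p^{2-4\beta+o(1)}\ge2a$, because $\beta<3/4$. Moreover, $G_h(t)\ge\bar\Phi(h)$ and $t=o\{\bar\Phi(h)\}$. By Mills' ratio,

$$\frac{k\bar\Phi(h)}{\sqrt{p\bar\Phi(2h)}}\asymp p^{1/2-\beta}h^{-1/2}e^{h^2/2}\asymp e^{C_1/2}\sqrt{\ell_2},\tag{S11}$$

with implied constants free of $C_1$. The hypothesis follows.

*Highly sparse signals.* Take $t=2a$, so that $b=z_{t/2}$ has $m_0=\ell_1$. Define $h$ by Lemma S4 with $m_1=3\lambda\sqrt{\ell_1}$. Then

$$k\{G_h(t)-t\}\ge m_1-2ka\ge2\lambda\sqrt{2\ell_1}=2\lambda\sqrt{pt}.$$

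In (S5), the added coefficient of $\ell_2$ is $c_0-2c_1=\kappa_{\rm HC}$.

In summary, both HC cut-offs are exceeded with worst-case probability tending to one at a strength with

$$h^2=\begin{cases}O(p^{\beta-1/2}\sqrt{\ell_2}),&0<\beta<1/2,\\ (2\beta-1)\ell_1+\ell_2/2+O(\ell_3),&1/2<\beta<3/4,\\ w_p+\kappa_{\rm HC}\ell_2+O(\ell_3),&3/4<\beta<1.\end{cases}\tag{S12}$$

### S3.4 The combined tests and the table

Each combined test rejects whenever $T_2>z_\alpha$. It also rejects whenever one of its enhancement components is nonzero, unless $T_2\le z_\alpha-\sqrt p/2$. By monotonicity, the probability of this exception is largest at $\mu=0$, where it tends to zero.

The probabilities behind (S8) and (S12) exceed $\delta$ by a fixed margin. So the $\mathcal H^2$ of a combined test is bounded above by (S7), by the second part of (S8) if it contains $T_\infty$, and by (S12) if it contains $T_{\rm HC}$. The basic tests are covered by (S7), the first part of (S8), and (S12).

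By Theorem 1, $\mathcal H_*^2$ is $\sqrt2\{z_\alpha-z_\delta+o(1)\}p^{\beta-1/2}$, $(2\beta-1)\ell_1+O(1)$ and $w_p+O(1)$ in the three regimes. For each test, take the smallest applicable bound. Dividing by $\mathcal H_*^2$ gives the MRD entry of Table 1, and subtracting $\mathcal H_*^2$ gives the MAD entry. ∎

## S4 Proof of Proposition 1

This section is not needed for Theorems 1 and 2. We work under $Q=Q_+$. By Lemma S1 and (2), $\limsup\mathbb E_Q\psi<\delta$ implies $\mathcal H(\psi)\ge h$ for large $p$. The $L_2$ test is already settled by (S7).

### S4.1 The maximum

In the notation of Lemma S4, a union bound over the nonzero means gives

$$Q(\max_j|Z_j|>b)\le\mathbb P_0(\max_j|Z_j|>b)+3m_1.$$

Take $m_1=(\delta-\alpha)/6$. By (S5) and (S8), $\mathcal H^2(L_\infty)=w_p+O(1)$. Likewise, for a suitable $C$,

$$Q(T_\infty>0)\le(\delta-\alpha)/2+o(1)\qquad\text{whenever }h^2\le w_p+\kappa_\infty\ell_2-C.$$

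### S4.2 Higher criticism

For $p$ independent uniform variables with counting function $N_0$, the process $\{N_0(t)-pt\}/(1-t)$ is a martingale with variance $pt/(1-t)$. Doob's inequality gives $\mathbb E\sup_{s/2\le t\le s}W_0(t)^2\le32$ for $s\le3/4$. Summing over dyadic blocks, we obtain

$$\sup_{t_0\le t\le3/4}|W_0(t)|=O_P\big(\sqrt{\log(1/t_0)}\big),\qquad t_0\le1/2.\tag{S13}$$

In particular, (1) remains true when the supremum defining $V$ runs up to $3/4$. We use this version of $V$ below.

Under $Q$, the p-values are independent with distribution function $F(t)=t+\varepsilon_+\{G_h(t)-t\}\ge t$. With probability tending to one, some p-value lies in $[a,1/2]$, and then $\mathrm{HC}^*\le\sup_{[a,1/2]}W$. Build $W_0$ from the uniform variables $F(p_j)$. For $t\in[a,1/2]$, we have $F(t)\in[1/p,3/4]$ and

$$W(t)=\rho(t)\,W_0(F(t))+D(t),\qquad D(t)=\frac{\sqrt p\,\{F(t)-t\}}{\sqrt{t(1-t)}},$$

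where

$$\rho(t)^2=\frac{F(t)\{1-F(t)\}}{t(1-t)}\le\frac{F(t)}{t}\le1+\frac{D(t)}{\sqrt{\ell_1}}.$$

In every case below, $D\le\sqrt{\ell_2}$ on $[a,1/2]$. Since $V=O_P(\sqrt{\ell_2})$, it follows that, uniformly in $t$,

$$W(t)\le W_0(F(t))_++D(t)+o_P(\ell_2^{-1/2}).\tag{S14}$$

On any set where $D=o(\ell_2^{-1/2})$ uniformly, we therefore have $(\sup W)_+^2\le V^2+o_P(1)$. By (1), $W$ exceeds the HC critical value on that set with probability at most $\alpha+o(1)$, and exceeds the $T_{\rm HC}$ cut-off with probability $o(1)$.

*Dense signals.* Take $h^2=\eta p^{\beta-1/2}\sqrt{\ell_2}$. By Hölder's inequality and (S2),

$$G_h(t)-t=\mathbb E\big[\{r_h(\xi)-1\}\mathbb 1(|\xi|\ge z_{t/2})\big]\le Ch^2t^{2/3}.$$

So $D(t)\le t^{1/6}\sqrt{\ell_2}$ for a small constant $\eta>0$. For $t\le\ell_2^{-7}$, this is $o(\ell_2^{-1/2})$. For $t>\ell_2^{-7}$, (S13) and (S14) give $W(t)\le\sqrt{\ell_2}+O_P(\sqrt{\ell_3})$ uniformly, whereas the critical value is asymptotic to $\sqrt{2\ell_2}$. Hence $\mathcal H^2(\mathrm{HC})\ge\eta p^{\beta-1/2}\sqrt{\ell_2}$.

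*Sparse signals.* With $b=z_{t/2}$,

$$D(t)\le Ckp^{-1/2}R(b),\qquad R(b)=\bar\Phi(b-h)\big/\sqrt{\bar\Phi(b)}.$$

The hazard rate $\omega=\phi/\bar\Phi$ satisfies $x\le\omega(x)\le x_++1$, and $(\log R)'(b)=\omega(b)/2-\omega(b-h)$. For large $h$, this derivative is nonnegative on $[2,2h-2]$, at most $3/2$ in absolute value on $[2h-2,2h+1]$, and nonpositive beyond. Also $R\le2R(2)$ on $[0,2]$. Consequently,

$$\sup_{b\ge0}R(b)\le CR(2h),\qquad \sup_{0\le b\le b'}R(b)\le2R(b')\quad\text{for }2\le b'\le2h-2.$$

For $1/2<\beta<3/4$, take $h^2=(2\beta-1)\ell_1+\ell_2/2-2\ell_3$. The first bound and the first relation in (S11) give $\sup D=O(1/\ell_2)$.

For $\beta>3/4$, take $b'=z_{a/2}$, so that $m_0=\ell_1/2$, and define $h$ by Lemma S4 with $m_1=\sqrt{\ell_1}/\ell_2$. Then $h^2=w_p+\kappa_{\rm HC}\ell_2+O(\ell_3)$, and $b'\le2h-2$ because $c_1>1/2$. The second bound gives $\sup D=O(m_1/\sqrt{m_0})=O(1/\ell_2)$.

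In both cases, the HC test has limiting power at most $\alpha$, and $Q(T_{\rm HC}>0)\to0$. The same holds for every smaller $h$, because $D$ increases with $h$.

### S4.3 The combined tests

Let $\beta>1/2$. For a combined test, let $h$ be the smallest of the strengths found in Sections S4.1 and S4.2 for its enhancement components. Then $\mathbb E_Q\|\mu\|^2=O(k\ell_1)=o(\sqrt p)$, so $Q(T_2>z_\alpha)\to\alpha$ by (S6).

Rejection requires either $T_2>z_\alpha$ or a nonzero component. The limiting power is therefore at most $\alpha+(\delta-\alpha)/2<\delta$.

These lower bounds agree with the upper bounds of Section S3 up to a constant factor in the dense HC case, and up to $O(\ell_3)$ in the other cases. Finally, $c_1^2-(\beta-1/2)=2(c_2-1/2)^2>0$ for $\beta\ne3/4$. Comparison with Theorem 1 now gives (i)–(iv). ∎
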